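# On the Capacity of Private Nonlinear Computation with Symbol-Wise Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private computation, a user evaluates a secret function of $f$ messages held by $n$ noncolluding replicated databases, and the same function is applied at every symbol position. We ask what happens when the user picks a separate function for each position. Let $n,f\ge2$. When the candidates are all linear combinations of arbitrary given functions over $\mathbb F_q$, we determine the optimal download per position to within three bits, for every $q$ and over all schemes. It is the expected self-information of the joint function value, truncated at $\frac n{n-1}\log q$. In particular, the capacity for linear combinations of the messages falls from the private information retrieval (PIR) capacity to $1-1/n$ as $q\to\infty$. In contrast, the PIR download still suffices when the candidates are the messages and, as $q\to\infty$, when they are the monomials of degree $q^{o(1)}$. One of our schemes also improves the known rates in the usual model when there are many uniformly distributed candidates.

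## I. Introduction

Private information retrieval (PIR) [2] lets a user read one of $f$ messages without revealing which one. With $n$ noncolluding replicated databases, a simple masking scheme downloads $n/(n-1)$ symbols per desired symbol [14]. The optimum is the smaller number $1+1/n+\dots+1/n^{f-1}$ [3].

Research on private computation (PC) has largely been about keeping this saving when a function of the messages is desired. It is kept for linear combinations [4], [5], and for any fixed set of monomials over a large field [7]. Obead, Lin, Rosnes, and Kliewer [1] showed that it is kept when one arbitrary nonlinear function is added to the messages. They also bounded the capacity for general functions in terms of joint entropies. Their converse is the chain-rule argument of [4], [6], and the ordering in it was later optimized for quadratic monomials [10]. Schemes for polynomials appear in [8], [9].

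In all these works one function is applied to every position of the messages. Yet a position is naturally a record with $f$ attributes, and a user may want a different function of each record. Multi-message PIR [11], multi-message PC [12], and structured-subset retrieval [13] allow several demands, but each demand there still extends over a long, divisible message.

We study one demand per record, a model that to our knowledge has not been considered for PC. For candidate sets that form a group, we prove a new converse and give a nearly matching scheme. For the linear span of any nonlinear functions, this determines the download to within three bits per record. The answer can exceed the chain-rule bound by a constant factor, and it is not determined by the joint entropies. We then show when the PIR saving survives, and treat monomials as a special case. Corollary 3 and Theorem 5 also give new results in the model of [1].

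## II. Preliminaries

### A. Notation

We write $[a]=\{1,\dots,a\}$. Logarithms are binary and entropies are in bits. Throughout, $n,f\ge2$, and
$$
\alpha=\frac n{n-1},\qquad \kappa=\frac{n+1}{n-1}\le3,\qquad \sigma=f-\alpha\ge0,\qquad \mathsf D_{\rm PIR}=\sum_{k=0}^{f-1}n^{-k}.
$$

### B. Problem Statement

Every database stores $f$ independent uniform messages of length $L$ over $\mathbb F_q$. Their $i$-th symbols form the *record* $W_i\in\mathbb F_q^f$, and $\mathbf W=(W_1,\dots,W_L)$. A set $\Phi$ of candidate functions $\mathbb F_q^f\to\mathbb F_q$ is public. The user has a *demand* $\boldsymbol\phi=(\phi_1,\dots,\phi_L)\in\Phi^L$ and wants
$$
\mathbf X=(\phi_1(W_1),\dots,\phi_L(W_L)).
$$

The user draws queries $Q_1,\dots,Q_n$ independently of $\mathbf W$. Database $j$ returns a function $A_j$ of $(Q_j,\mathbf W)$, encoded by a binary prefix code that may depend on $Q_j$. Let $\mathbf A=(A_1,\dots,A_n)$. We require:

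- **[Privacy]** For each $j$, the law of $Q_j$ is the same for all demands.
- **[Recovery]** $H(\mathbf X\mid\mathbf A,Q_1,\dots,Q_n)\le\varepsilon_LL$ for all demands, where $\varepsilon_L\to0$.

**Definition 1.** The *download cost* $\mathsf D(\Phi)$ is the infimum of the expected number of downloaded bits per record achievable as $L\to\infty$. The *capacity* is $\mathsf H_{\min}/\mathsf D(\Phi)$, where $\mathsf H_{\min}$ is the smallest entropy of a nonconstant candidate.

Allowing only demands with $\phi_1=\dots=\phi_L$ gives the *fixed-demand* model of [1], whose cost we denote by $\mathsf D_{\rm fix}(\Phi)$. If $\Phi$ contains the messages, then [1, Cor. 1] gives
$$
\mathsf D_{\rm PIR}\log q\le\mathsf D_{\rm fix}(\Phi)\le\mathsf D(\Phi).\tag{1}
$$
Applying the chain-rule argument to nonconstant demands cannot improve (1). That argument gives weight $n^{-k}$ to successive entropy increments, each at most $L\log q$, whose sum is at most $fL\log q$.

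## III. A Converse Bound and an Achievable Scheme

Theorems 1 and 2 hold for i.i.d. records on any finite alphabet. They assume that the candidates take values in a finite abelian group $G$ and that $\Phi$ is a group under pointwise addition.

The *type* of a pair of record values is the subgroup
$$
K(w,w')=\{\phi(w')-\phi(w):\phi\in\Phi\}\subseteq G.
$$
Let $\mathcal K$ be the set of types that occur. For $K\in\mathcal K$, the condition $K(w,w')\subseteq K$ is an equivalence relation: it says that all candidates agree modulo $K$. Let $[w]_K$ be the class of $w$, and let
$$
\imath_K(w)=-\log\Pr\bigl[W_1\in[w]_K\bigr].
$$
Both bounds are governed by
$$
\Delta(\Phi)=\mathbb E\min_{K\in\mathcal K}\bigl\{\imath_K(W_1)+\alpha\log|K|\bigr\}.
$$

### A. Converse Bound

**Theorem 1.** *Let $\Phi$ be a group, let $\pi$ be a positive probability distribution on $\mathcal K$, and put*
$$
\delta_\pi(w)=\min_{K\in\mathcal K}\bigl\{\imath_K(w)+\alpha\log|K|+\kappa\log\pi(K)\bigr\}.
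$$
*For every $L$, every scheme downloads on average at least $\mathbb E\,\delta_\pi(W_1)-\alpha\varepsilon_L$ bits per record. In particular, taking $\pi$ uniform,*
$$
\mathsf D(\Phi)\ge\Delta(\Phi)-\kappa\log|\mathcal K|.
$$

The proof counts the other message realizations that the user cannot tell from the true one, separately for each sequence of types. Step 1 is the collision count of universal hashing [19].

*Proof.* Draw the demand uniformly from $\Phi^L$, and let $\Omega=(\boldsymbol\phi,Q_1,\dots,Q_n)$. Then $\mathbf W$ is independent of $\Omega$. By privacy, $\boldsymbol\phi$ is independent of $(Q_j,\mathbf W)$ for each $j$.

Let $\mathbf W'$ be an independent copy of $\mathbf W$. Let $A_j'$, $\mathbf A'$, and $\mathbf X'$ be computed from it with the same $\Omega$, and write $\Pr'$ for probability over $\mathbf W'$ alone.

Fix $\mathbf K=(K_1,\dots,K_L)\in\mathcal K^L$, and put $|\mathbf K|=\prod_i|K_i|$ and $\pi(\mathbf K)=\prod_i\pi(K_i)$. Let $\mathcal E$ be the event that $W_i'\in[W_i]_{K_i}$ for all $i$. Define the following functions of $(\mathbf W,\Omega)$:
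$$
p={\Pr}'[\mathcal E],\qquad a_j={\Pr}'[\mathcal E,\ A_j'=A_j],\qquad b={\Pr}'[\mathcal E,\ \mathbf A'=\mathbf A],
$$
$$
x_{\mathbf K}={\Pr}'\bigl[K(W_i,W_i')=K_i\ \text{for all }i,\ \ \mathbf A'=\mathbf A,\ \ \mathbf X'=\mathbf X\bigr].
$$
The numbers $p,a_j,b$ are positive, since the outcome $\mathbf W'=\mathbf W$ contributes to them.

*Step 1: one database.* For $j\in[n]$ let $Y_j=|\mathbf K|\,x_{\mathbf K}/a_j$. We claim that $\mathbb EY_j\le1$.

Bound $x_{\mathbf K}$ from above by weakening $\mathbf A'=\mathbf A$ to $A_j'=A_j$. Condition on $(Q_j,\mathbf W,\mathbf W')$, and suppose that the types equal $\mathbf K$. The demand is still uniform, and $\phi\mapsto\phi(W_i')-\phi(W_i)$ is a homomorphism onto $K_i$. Hence $\mathbf X'=\mathbf X$ has probability $1/|\mathbf K|$. It follows that
$$
\mathbb E[x_{\mathbf K}\mid Q_j,\mathbf W]\le a_j/|\mathbf K|.
$$
Since $a_j$ is a function of $(Q_j,\mathbf W)$, the claim follows.

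*Step 2: all databases.* Let $Y_0=a_1\cdots a_n/(p^{n-1}b)$. Condition on $\Omega$ and on the classes $[W_i]_{K_i}$. Let $P$ be the conditional law of $\mathbf A$, with marginals $P_j$. Then $Y_0=\prod_jP_j(A_j)/P(\mathbf A)$. Its conditional mean is the mass that the product law gives to the support of $P$. Hence $\mathbb EY_0\le1$.

*Step 3: combination.* Let
$$
Z_{\mathbf K}=(Y_0Y_1\cdots Y_n)^{1/(n+1)}=\left(\frac{|\mathbf K|^n\,x_{\mathbf K}^n}{p^{n-1}b}\right)^{1/(n+1)}.
$$
The arithmetic–geometric mean inequality gives $\mathbb EZ_{\mathbf K}\le1$. Thus $S=\sum_{\mathbf K}\pi(\mathbf K)Z_{\mathbf K}$ has mean at most one, and $\mathbb E\log S\le0$.

By the definition of $\delta_\pi$, for every $\mathbf K$,
$$
\log\frac{\pi(\mathbf K)^{n+1}|\mathbf K|^n}{p^{n-1}}\ge(n-1)\sum_i\delta_\pi(W_i).
$$
Also $b\le\Pr'[\mathbf A'=\mathbf A]$ and $\sum_{\mathbf K}x_{\mathbf K}=\Pr'[\mathbf A'=\mathbf A,\mathbf X'=\mathbf X]$. Since $t\mapsto t^{n/(n+1)}$ is subadditive,
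$$
S^{n+1}\ge\frac{{\Pr}'[\mathbf A'=\mathbf A,\ \mathbf X'=\mathbf X]^n}{{\Pr}'[\mathbf A'=\mathbf A]}\;2^{(n-1)\sum_i\delta_\pi(W_i)}.
$$
Taking expected logarithms yields
$$
0\ge-nH(\mathbf A,\mathbf X\mid\Omega)+H(\mathbf A\mid\Omega)+(n-1)L\,\mathbb E\,\delta_\pi(W_1).
$$
By recovery, $H(\mathbf A,\mathbf X\mid\Omega)\le H(\mathbf A\mid\Omega)+\varepsilon_LL$. Therefore
$$
H(\mathbf A\mid\Omega)\ge L\bigl(\mathbb E\,\delta_\pi(W_1)-\alpha\varepsilon_L\bigr).
$$
The expected download is at least $\sum_jH(A_j\mid Q_j)\ge H(\mathbf A\mid\Omega)$. ∎

### B. Achievability

**Theorem 2.** *If $\Phi$ is a group, then $\mathsf D(\Phi)\le\Delta(\Phi)+\log|\mathcal K|$, and this is achieved with zero error.*

**Corollary 1.** *Let $\Phi$ be the $\mathbb F_q$-span of arbitrary functions $\phi^{(1)},\dots,\phi^{(\mu)}:\mathbb F_q^f\to\mathbb F_q$. Let $X^{[\mu]}$ be their joint value on a record, and let $P$ be its law. Then*
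$$
\Delta-\kappa\le\mathsf D(\Phi)\le\Delta+1,\qquad
\Delta=\mathbb E\min\Bigl\{\log\frac1{P(X^{[\mu]})},\ \frac n{n-1}\log q\Bigr\}.
$$

*Proof.* Every type is a subspace of $\mathbb F_q$, so it is $\{0\}$ or $\mathbb F_q$. Apply Theorems 1 and 2. ∎

**Corollary 2.** *If $\Phi$ is any candidate set containing all linear combinations of the messages, then*
$$
\alpha\log q-\kappa\log\bigl(1+q^{-\sigma/\kappa}\bigr)\le\mathsf D(\Phi)\le\alpha\log q.
$$

*Proof.* Put $z=q^{-\sigma/\kappa}$. Apply Theorem 1 to the linear combinations, with $\pi(\{0\})=z/(1+z)$ and $\pi(\mathbb F_q)=1/(1+z)$. Both terms of the minimum equal the stated lower bound. For the upper bound, run the scheme of Section III-C on the group of all functions, with $K_i=\mathbb F_q$ for every record. Its first part is then empty. ∎

**Remark 1.**

- For linear combinations of the messages, the capacity tends to $1-1/n$ as $q\to\infty$. With a fixed demand it is $1/\mathsf D_{\rm PIR}$ [4]. For $n=f=2$ the drop is from $2/3$ to $1/2$.
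- Corollary 2 covers the polynomials of degree at most $g$, for every $g\ge1$.
- The minimum defining $\Delta$ is an entropic analogue of the rank formulas for generic subspaces in matroid theory [20].
- Joint entropies do not determine the leading term of the cost, as the next example shows.

**Example 1.** Let $n=3$, $f=\mu=2$, and $q=r^2$. Consider the spans of two pairs of functions.

In the first, $(\phi^{(1)},\phi^{(2)})$ is an $r$-to-one map onto the $r^3$ affine points of the Hermitian curve $y^r+y=x^{r+1}$. A line meets this curve in at most $r+1$ points. In the second, $\phi^{(1)}=x$, while $\phi^{(2)}=y$ for $\lfloor q/2\rfloor$ values of $x$ and $\phi^{(2)}=x^2$ for the others.

In both spans, a nonzero candidate takes each value with probability at most $3/q$, so its entropy is $\log q-O(1)$. Two linearly independent candidates determine the rest and have joint entropy $\frac32\log q+O(1)$. Nevertheless, Corollary 1 gives the costs $\frac32\log q+O(1)$ and $\frac54\log q+O(1)$.

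### C. Achievable Scheme for Theorem 2

The databases decide, from the data, how much of each record to disclose openly. The remainder is retrieved by the masking technique of [2], [14], [8].

Assign the records cyclically to databases $1,\dots,n-1$. The user draws independent uniform masks $\rho_1,\dots,\rho_L\in\Phi$. For record $i$, database $j$ receives $\psi_{j,i}=\rho_i+\phi_i$ if the record is assigned to it, and $\psi_{j,i}=\rho_i$ otherwise.

Every database computes a minimizer $K_i$ of $\imath_K(W_i)+\alpha\log|K|$, breaking ties by a fixed rule. Let $\bar W_i$ be a fixed representative of $[W_i]_{K_i}$. The answers have two parts.

- Database 1 sends the sequence $(K_i,[W_i]_{K_i})_{i\in[L]}$, compressed losslessly.
- For each $K$ and $t$, form a batch that takes, for each $j\in[n-1]$, the $t$-th record with $K_i=K$ assigned to $j$, if there is one. For each nonempty batch $\mathcal B$, every database $j$ sends
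$$
\sum_{i\in\mathcal B}\bigl(\psi_{j,i}(W_i)-\psi_{j,i}(\bar W_i)\bigr)\in K.
$$

*1) Recovery and Privacy:* Each query is uniform on $\Phi^L$. The first part tells the user the batches and the $\bar W_i$. If record $i\in\mathcal B$ is assigned to $j$, the sums from databases $j$ and $n$ differ by $\phi_i(W_i)-\phi_i(\bar W_i)$. This reveals $\phi_i(W_i)$.

*2) Achievable Rate:* The first part can be coded with $\log|\mathcal K|+\mathbb E\,\imath_{K_1}(W_1)+o(1)$ bits per record. The expected number of batches for $K$ is $L\Pr[K_1=K]/(n-1)+O(\sqrt L)$, and announcing these numbers takes $O(\log L)$ bits. So the second part costs $\alpha\,\mathbb E\log|K_1|+o(1)$ bits per record. Adding the two proves Theorem 2. ∎

## IV. Discussion of the Outer Bound of Theorem 1

### A. The Remaining Gap

The correction term in Corollary 2 cannot be removed.

**Theorem 3.** *If $q=r^{n-1}$ for an integer $r$, then every candidate set satisfies*
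$$
\mathsf D(\Phi)\le\alpha\log q-\tfrac14q^{-\sigma}.
$$
*For arbitrary $q$, the same holds with the saving $\frac1{4(n-1)}q^{-(n-1)\sigma}$. If $n=q=f=2$, then $\mathsf D(\Phi)\le3/2$.*

The scheme masks with a completely random function and compresses the answers jointly. Compression of answers was used earlier in [1], [17], [18].

*Proof.* Identify $\mathbb F_q$ with $\mathbb Z_r^{n-1}$ as a set. For one record, write the desired function as $(\xi_1,\dots,\xi_{n-1})$, and put $\xi_n=0$. Draw a uniformly random function $\rho:\mathbb F_q^f\to\mathbb Z_r$. Send the $n$ functions $\rho+\xi_j$ to the databases in uniformly random order. Do this independently for all records. Each query is uniform, so privacy holds.

The values $V_1,\dots,V_n$ of the queries on a record $W$ are equivalent to the pair $(\phi(W),\rho(W))$. We bound its entropy given the queries.

Put $N=q^{f-1}$ and $\eta(y)=y\ln y-y+1$. If $N_x$ inputs have $\phi=x$, then the number of inputs with $(\phi,\rho)=(x,y)$ is $\mathrm{Bin}(N_x,1/r)$. The entropy therefore falls short of $\log(qr)=\alpha\log q$ by
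$$
\frac{\log e}q\sum_xF(N_x),\qquad F(k)=\mathbb E\,\eta\Bigl(\frac rN\,\mathrm{Bin}(k,1/r)\Bigr).
$$
The second differences of $F$ are nonnegative because $\eta$ is convex. The $N_x$ have mean $N$, so the shortfall is at least $F(N)\log e$.

Let $Y=\frac rN\mathrm{Bin}(N,1/r)$. Its variance is $s=(r-1)/N\ge\frac12q^{-\sigma}$, and its third central moment is $s(r-2)/N\le s$. The standard inequality $\eta(y)\ge\frac{3(y-1)^2}{2(y+2)}$ and Cauchy–Schwarz give
$$
F(N)\ge\frac32\cdot\frac{s^2}{\mathbb E[(Y-1)^2(Y+2)]}\ge\frac{3s}8.
$$
Since $\frac3{16}\log e>\frac14$, the entropy is at most $h=\alpha\log q-\frac14q^{-\sigma}$. For $n=q=f=2$ we have $F(2)\log e=\frac12$, and we may take $h=\frac32$.

Because the order is random, $H(V_{\mathcal J}\mid V_{[n]\setminus\mathcal J},\text{queries})$ depends only on $|\mathcal J|$. By submodularity it is convex in $|\mathcal J|$, so it is at most $|\mathcal J|h/n$. These are the Slepian–Wolf conditions [16] for equal rates.

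Each database thus sends a random hash of its $L$ values at rate $h/n+\epsilon$, with the hash function included in its query. The records contribute independent terms drawn from finitely many laws, so the usual binning argument gives vanishing error uniformly in the demand.

For arbitrary $q$, treat $n-1$ records as one record over an alphabet of size $q^{n-1}$. ∎

Suppose that $\Phi$ contains all linear combinations and $q=r^{n-1}$. Then the optimal saving over $\alpha\log q$ lies between $\frac14q^{-\sigma}$ and $\kappa\log(1+q^{-\sigma/\kappa})$. It is a constant number of bits when $n=f=2$, and polynomially small in $q$ otherwise.

Together with (1), Theorem 3 also has a consequence for the fixed-demand model.

**Corollary 3.** *Let $n=q=2$, and let $\Phi$ consist of the messages and any other functions. Then*
$$
2-2^{1-f}\le\mathsf D_{\rm fix}(\Phi)\le\mathsf D(\Phi)\le2-2^{-f}.
$$
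*For $f=2$, both costs equal $3/2$.*

For comparison, with $\mu$ uniformly distributed candidates that include the messages, the scheme of [1] saves $(\mu-f+\alpha-1)n^{1-\mu}\log q$. Applying [4] to a span of dimension $M$ saves $\alpha n^{-M}\log q$. Both decay exponentially as $\mu$ and $M$ grow, whereas the saving in Theorem 3 does not depend on the candidates.

### B. Candidate Sets That Are Not Groups

The drop in Corollary 2 needs the linear combinations. Choosing a different message for each record costs nothing.

**Theorem 4.** *For any $\mu$ candidates and any $q$,*
$$
\mathsf D(\Phi)\le\alpha(1-n^{-\mu})\log q.
$$
*If the candidates are the $f$ messages, then $\mathsf D(\Phi)=\mathsf D_{\rm PIR}\log q$.*

When a symbol splits into $n-1$ equal parts, this follows by running the scheme of [15] on each record. The proof below needs no splitting, so it also applies to single bits.

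*Proof.* Let $n$ divide $L$, fix a small $\epsilon>0$, and take $m=\lceil(1+\epsilon)L/(n-1)\rceil$ bins. There are $\mu L$ function values, of which $L$ are desired.

A query places each value independently: into any given bin with probability $(\ln n)/L$, and into no bin with the remaining probability. This is possible because $\ln n<n-1$. The database returns the sum of every nonempty bin. The expected download per record tends to $(1+\epsilon)\alpha(1-n^{-\mu})\log q$. It remains to couple $n$ such queries so that the user can decode.

The undesired values are placed once, identically for all databases. For the desired values, the user samples an independent placement and keeps only its multiset of bin sizes. The user builds $n$ placements with this multiset, and applies to all of them one uniform permutation of the bins and one of the desired values. Each placement is then uniform given the multiset. So each query has the law described above, whatever the demand.

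Let $s_1\le s_2\le\cdots$ be the nonzero sizes, and let $z=\lceil L/(n(n-1))\rceil$. The fractions of bins of size zero and one converge in probability to $1/n$ and $(\ln n)/n$. Hence, with probability tending to one, at least $z$ sizes are zero, at least $(1+\epsilon/2)L/n$ are nonzero, and $\Omega(L)$ equal one. Otherwise the user picks any placements with the sampled multiset and declares an error.

The sizes are sorted and sum to at most $L$, so $s_1+\dots+s_k\le kn/(1+\epsilon/2)$. Consequently,
$$
s_1+\dots+s_k\le n(k-1)+1\qquad(k\le L/n).\tag{2}
$$
Indeed, the preceding bound gives (2) for $k\ge1+2/\epsilon$, and for smaller $k$ all the sizes involved equal one.

Label the desired values $(k,j)$, with $k\in[L/n]$ and $j\in[n]$. Block $k$ of database $j$ consists of $(k,j)$ and $s_k-1$ values with smaller first label that database $j$ has not yet used. By (2) there are enough of these. Its remaining blocks are filled with any values that it has not used.

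Choose disjoint sets of bins $\mathcal E_1,\dots,\mathcal E_n$, each of size $z$. Database $j$ has no desired value in $\mathcal E_j$. Its first $L/n$ blocks go into distinct bins of $\bigcup_{j'\ne j}\mathcal E_{j'}$, and its other blocks go into further bins outside $\mathcal E_j$.

For a bin in $\mathcal E_{j'}$, the answer of database $j'$ is the sum of the undesired values in it. Subtracting these answers gives the sums of the first $L/n$ blocks of every database. The desired values then follow by induction on $k$. Let $\epsilon\to0$. The matching converse for the messages is (1). ∎

### C. Demands That Change Less Often

**Theorem 5.** *Let $\Phi$ be the set of linear combinations of the messages, and let the demand be constant on consecutive segments of $\ell$ records.*

*(a) If $\ell\le\frac{(n-1)f+1}{n+1}$, the cost per record is at least $\alpha\log q-\frac\kappa\ell\log(4\ell+4)$. The same bound holds for zero-error fixed-demand schemes with message length $\ell$.*

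*(b) If $\ell=n^{f-1}$, the cost is $\mathsf D_{\rm PIR}\log q$. It is attained with zero error by treating the segments separately.*

So, when $\ell$ is in the range of (a), the rate of linear computation is at most $1-1/n+o(1)$ as $q\to\infty$, even for a fixed demand. In contrast, PIR attains its capacity with message length $n-1$ [15]. The scheme in (b) is a coordinate-free form of the scheme of Sun and Jafar [4].

*Proof.* (a) View a segment as one record, an $\ell\times f$ matrix. The type of a pair is the column space of its difference. A type of codimension $s$ has $\imath_K=fs\log q$, and there are at most $4q^{s(\ell-s)}$ such types. Let $\pi$ choose $s$ uniformly and then a type uniformly. Then
$$
\delta_\pi\ge\alpha\ell\log q+\min_{0\le s\le\ell}s\bigl(\sigma-\kappa(\ell-s)\bigr)\log q-\kappa\log(4\ell+4).
$$
The hypothesis says that $\kappa(\ell-1)\le\sigma$, so the minimum is zero. Theorem 1 applies to any number of segments, including one.

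(b) Let $V=\mathbb F_q^f$, and let $w_1,\dots,w_\ell\in V$ be the records of a segment. Build a tree with levels $0,\dots,f-1$. The root belongs to database 1, and each node above the last level has one child at each other database.

For a node $\nu$ at level $t$, its database receives a linear map $\lambda_\nu:\mathbb F_q^\ell\to\bigwedge^tV$. It returns
$$
\sum_iw_i\wedge\lambda_\nu(e_i)\in\textstyle\bigwedge^{t+1}V,
$$
where the $e_i$ are the unit vectors. The download is $\sum_t(n-1)^t\binom f{t+1}=\ell\,\mathsf D_{\rm PIR}$ symbols.

We may assume that the desired form $\phi$ is nonzero. Let $V'=\ker\phi$, and pick $u$ with $\phi(u)=1$. Since $\sum_t(n-1)^t\binom{f-1}t=\ell$, the user can draw a uniformly random isomorphism
$$
(\theta_\nu)_\nu:\mathbb F_q^\ell\to\bigoplus_\nu\textstyle\bigwedge^{t(\nu)}V'.
$$
Put $\lambda_\nu=\theta_\nu+u\wedge\theta_{\nu^-}$, where $\nu^-$ is the parent of $\nu$. Parent terms are omitted at the root.

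Each $\theta_\nu$ occurs at most once at each database, and $\bigwedge^tV=\bigwedge^tV'\oplus u\wedge\bigwedge^{t-1}V'$. Hence the maps sent to one database together form a uniformly random surjection, whatever $\phi$ is. This proves privacy.

Write $w_i=X_iu+w_i'$ with $w_i'\in V'$, and put $y_\nu=\sum_iw_i'\wedge\theta_\nu(e_i)$. The answer at $\nu$ equals
$$
y_\nu+u\wedge\bigl(\theta_\nu(\mathbf X)-y_{\nu^-}\bigr).
$$
The user reads off every $y_\nu$, then every $\theta_\nu(\mathbf X)$, and so obtains $\mathbf X$. The converse is the first inequality of (1). ∎

## V. Special Case: Private Monomial Computation

Let $\Phi_g$ be the set of monomials in the $f$ messages of degree between $1$ and $g$, as in [1]. Both extreme costs occur, depending on the degree.

**Theorem 6.** *Fix $n$ and $f$, and let $q\to\infty$. Then*
$$
\frac{\mathsf D(\Phi_g)}{\log q}\longrightarrow
\begin{cases}\mathsf D_{\rm PIR},&\text{if }g=q^{o(1)},\\[1mm] \dfrac n{n-1},&\text{if }g\ge2(q-1).\end{cases}
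$$

*Proof.* For small degree we pass to discrete logarithms, as in [7], and turn one record into a segment. Database 1 spends $f$ bits to say which entries of the record are zero. Give those entries logarithm $0$, and represent all logarithms by integers in $\{0,\dots,q-2\}$.

Write each logarithm with $\ell=n^{f-1}$ digits in base $\beta=\lceil q^{1/\ell}\rceil$, and choose a prime $p$ with $g\beta<p\le2g\beta$. Run the scheme of Theorem 5(b) over $\mathbb F_p$ on these digits, using the desired exponents as coefficients. The weighted digit sums are smaller than $p$, so the user learns them as integers and recovers the monomial. Therefore
$$
\mathsf D(\Phi_g)\le\mathsf D_{\rm PIR}\bigl(\log q+\ell\log(4g)\bigr)+f.
$$
Together with (1), this proves the first case.

For large degree, let $x,y$ be the first two entries of a record. Put $U=(x,y)$ if $xy\ne0$, and $U=(1,1)$ otherwise. For $a,b\in[q-1]$, the monomial $x^ay^b$ determines $U_1^aU_2^b$. The latter functions form a group $\Phi'$ with values in $\mathbb F_q^*$, and $\mathsf D(\Phi_g)\ge\mathsf D(\Phi')$. The number of types is at most the number of divisors of $q-1$, which is $q^{o(1)}$.

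Let $K\subseteq\mathbb F_q^*$ be a subgroup of index $d$. The class of a record is given by the coset of $U$ modulo $K\times K$. Its probability is at most $d^{-2}$, plus $2/q$ if $U\in K\times K$. It is therefore at most $3d^{-2}$, unless $d>\sqrt q$ and $U\in K\times K$. This exception occurs for some $K$ with probability at most
$$
\frac2q+\sum_{d>\sqrt q}d^{-2}=O(q^{-1/2}).
$$
Outside it, since $\alpha\le2$, every $K$ satisfies
$$
\imath_K+\alpha\log|K|\ge2\log d-\log3+\alpha\log\frac{q-1}d\ge\alpha\log(q-1)-\log3.
$$
Hence $\Delta(\Phi')\ge\alpha\log q-O(1)$, and Theorem 1 gives $\mathsf D(\Phi_g)\ge(\alpha-o(1))\log q$. Theorem 3 gives the matching upper bound. ∎

## VI. Conclusion

When each record has its own demand, the download for the span of arbitrary functions is, up to three bits per record, a truncated self-information. The PIR saving disappears over large fields for linear combinations, polynomials, and monomials of unrestricted degree. It survives for the messages and for monomials of small degree.

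We have not determined the exact exponent of the residual saving, which lies between $\sigma/\kappa$ and $\sigma$ for $q=r^{n-1}$. The segment lengths between the two ranges of Theorem 5 also remain open. Finally, our converse does not improve the known bounds for a fixed demand with unbounded message length.
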